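# Borrowing Binary Outcomes from Aggregate Data with Unknown Covariate Distributions: The Exact Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small trial is often supplemented with earlier trials that report only summary statistics. Hanada and Kojima (2025) state that, under covariate shift, means and variances from $K$ source trials reduce the variance of a target treatment effect estimator by a factor of order $K$, whatever the source covariate distributions. They suggest logistic regression for categorical outcomes. This study determines how much can be borrowed for a binary outcome. We assume a correctly specified regression model in which bounded continuous covariates affect the outcome, a separate unknown covariate distribution for each source arm, and a growth condition on the number of arms. For the logistic link and arms of at least three participants, we obtain the exact local asymptotic minimax risk when the total information is nonsingular. It is attained by discarding every source arm except those in which all participants respond or none does. An arm of size $m$ carries at most the information of $m^2 2^{1-m}\le 9/4$ participants with response probability one half. For every other analytic link with positive density, including the probit, arms of at least four participants give no first-order gain.

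## 1 Introduction

When recruitment is difficult, investigators hope to gain precision from completed studies. Individual participant data (IPD) are usually available only for the target trial, and the source studies provide aggregate data (AD). For a binary outcome, the AD of an arm are the number of responders and the means and variances of the baseline covariates.

Hanada and Kojima (2025) proposed InMASS for this pattern of data. The method reconstructs source participants from two moments and reweights them to the target population. Their Theorem 2, formulated for continuous outcomes, gives a variance ratio of $O(K^{-1})$ relative to the target trial alone. They impose no model on the source covariate distributions, and their Section 2.2 suggests an extension to categorical outcomes through logistic regression. We ask how far any such extension can go.

Related methods use further information about the source populations. Phillippo et al. (2020) integrate the outcome model over an assumed covariate distribution. Huang, Qin and Huang (2026) obtain efficiency gains under covariate shift with a parametric density ratio. Efficiency bounds are available when the sources provide IPD (Li and Luedtke, 2023), and when their summaries estimate functionals shared with the target population (Hu et al., 2022). These bounds do not cover many arms of arbitrary sizes, each with its own unknown covariate distribution.

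Our contributions are the following, under the assumptions of Section 2. First, for logistic regression and arms of size at least three, we find the efficiency bound and an estimator that attains it. All usable source information lies in *unanimous* arms, in which everyone responds or no one does. Second, this information decreases exponentially in the arm size. Third, for arms of size at least four, the logistic link is the only analytic link with positive density that permits a gain. The lower bounds hold even if every source density is known up to an arbitrarily small fixed relative error.

Three ideas come from earlier work. The logistic identity for unanimous groups underlies the pooled-exposure design of Weinberg and Umbach (1999). What we add is that nothing else in the AD can be used. The search for estimating functions that are free of a latent distribution is the functional differencing of Bonhomme (2012). Our characterization of the link is analogous to that of Chamberlain (2010) for two-period panels with unknown intercepts. In that model, further links become possible with three or more periods (Davezies, D'Haultfœuille and Mugnier, 2023). Here the covariates are latent, the functional equation is different, and uniqueness holds at every arm size from four upward.

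Section 2 gives the setting, and Section 3 the estimator and the theorems. Section 4 evaluates the bound numerically, and Section 5 discusses its scope. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Estimand: Average treatment effect in the target population

The covariate $X$ takes values in a compact box $\mathcal X\subset\mathbb R^p$ with nonempty interior. Let $Z\in\{0,1\}$ be the treatment, $Y_0,Y_1\in\{0,1\}$ the potential outcomes, and $Y=Y_Z$.

**(A1) Target trial.** We observe $n$ independent copies of $(X,Z,Y)$, where $X$ has an unknown distribution $P_T$. The treatment is independent of $(X,Y_0,Y_1)$, with a fixed known probability. A single-arm trial is allowed.

**(A2) Covariate shift with a correct model.** In every population,
$$P(Y_z=1\mid X=x)=g\{\theta^\top w(x,z)\}.$$
The known vector $w(x,z)$ is affine in $x$ and has first entry 1. The known link $g$ is a real-analytic distribution function on $\mathbb R$ with $g'>0$.

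The estimand is
$$\delta_T=\mathrm E_T[\tau_\theta(X)],\qquad \tau_\theta(x)=g\{\theta^\top w(x,1)\}-g\{\theta^\top w(x,0)\}.$$
We call $g$ *logistic* if $g(u)=1/(1+e^{-a-bu})$ with $b>0$. In that case we reparametrize so that $a=0$ and $b=1$.

### 2.2 Assumption of accessible information

**(A3) Source arms.** There are $K$ arms, independent of each other and of the target trial. Arm $k$ has $m_k$ independent participants, who receive treatment $z_k$ and have an unknown covariate density $q_k$ on $\mathcal X$. We observe $A_k=(D_k,M_k)$. Here $D_k$ is the number of responders, and $M_k$ consists of the sample mean $\bar x_k$ and the sample covariance matrix of the covariates.

The sample variance of the outcome is a function of $D_k$. Our estimator uses only $D_k$ and $\bar x_k$, so the theorems also hold when covariances are not reported.

**Example 1 (Historical controls).** Take $w(x,z)=(1,z,x^\top)^\top$ and $z_k=0$ for all $k$.

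**Example 2 (Treatment and control groups).** Each observational source study contributes two arms, whose covariate distributions may differ. Randomized pairs of arms are considered in Section 3.5.

### 2.3 Local minimax risk

Fix reference values $\theta_0$ and $P_T^0$, and reference densities $q_k^0$. The number, sizes, treatments and reference densities of the arms may depend on $n$. We use three conditions.

**(C1)** The function $\eta_z(x)=\theta_0^\top w(x,z)$ is nonconstant for $z=0,1$.

**(C2)** All $q_k^0$ belong to a fixed set $\mathcal Q$ of strictly positive continuous densities that is compact in the supremum norm.

**(C3)** For some fixed $r\ge0$, $\sum_k m_k^{-r}=O(n)$.

Condition (C3) holds for arbitrary arm sizes if $K=O(n)$. It also permits polynomially many arms if their sizes are at least a positive power of $n$.

Let $\mathcal P_n(\varepsilon)$ be the set of parameter values with $|\theta-\theta_0|\le\varepsilon$, $|dP_T/dP_T^0-1|\le\varepsilon$, and $|q_k/q_k^0-1|\le\varepsilon$ for all $k$. Define
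$$R_n(\varepsilon)=\inf_{\hat\delta}\ \sup_{\mathcal P_n(\varepsilon)} n\,\mathrm E(\hat\delta-\delta_T)^2 ,$$
where the infimum covers all estimators, including randomized ones.

At the reference values, let $I_T$ be the Fisher information for $\theta$ in one target participant. Put $\gamma=\partial\delta_T/\partial\theta$ and $V_0=\mathrm{Var}_T\,\tau_{\theta_0}(X)$. For a positive semidefinite matrix $I$, let
$$V(I)=V_0+\sup_v\,(2\gamma^\top v-v^\top Iv).$$
This equals $V_0+\gamma^\top I^{-1}\gamma$ when $I$ is invertible, and may be infinite otherwise. The efficiency bound for the target trial alone is $V(I_T)$.

## 3 Methods

### 3.1 Overview of the estimator

Let $g$ be logistic. The estimator has four steps.

1. **Selection.** Keep the source arms with $D_k\in\{0,m_k\}$.
2. **One record per arm.** Give each such arm the outcome $D_k/m_k$ and the design vector $W_k=m_k\,w(\bar x_k,z_k)$.
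3. **Logistic regression.** Append these records to the target IPD and compute the unweighted maximum likelihood estimate $\hat\theta$. Set $\hat\theta=0$ if there is no unique maximizer.
4. **Standardization.** Report $\hat\delta_U=n^{-1}\sum_{i=1}^n\tau_{\hat\theta}(X_i)$, averaging over the target trial.

To explain step 2, let $P_{k1}$ and $P_{k0}$ be the probabilities that all and that none respond, given the individual covariates of arm $k$. Multiplying the individual odds gives
$$P_{k1}/P_{k0}=\exp(\theta^\top W_k).$$
Consequently,
$$U_k=\mathbb 1(D_k\in\{0,m_k\})\,\{D_k/m_k-g(\theta^\top W_k)\}$$
has conditional mean zero given the individual covariates. The information in this record is
$$J_k=\mathrm E[U_k^2W_kW_k^\top]=\mathrm E\Big[\frac{P_{k0}P_{k1}}{P_{k0}+P_{k1}}\,W_kW_k^\top\Big],\tag{1}$$
evaluated at the reference values.

### 3.2 Estimating functions available from aggregate data

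Consider one arm at the reference values, and drop the index $k$. Let $\mathcal N$ be the space of square-integrable functions $\psi(A)$ with $\mathrm E[\psi(A)\mid X_1,\dots,X_m]=0$.

**Proposition 1.** *Assume (A2), (A3), (C1) and (C2).*

*(a) If $g$ is logistic and $m\ge3$, then $\mathcal N$ consists of the square-integrable functions $h(M)U$. The projection of the IPD score for $\theta$ onto $\mathcal N$ is $WU$.*

*(b) If $g$ is not logistic and $m\ge4$, then $\mathcal N=\{0\}$.*

Arms with $m\le2$ are excluded because $M$ then reveals the covariate values.

### 3.3 Efficiency bound for the logistic link

**Theorem 1.** *Assume (A1)–(A3) and (C1)–(C3). Suppose that $g$ is logistic, all $m_k\ge3$, and $n^{-1}\sum_kJ_k\to J$. Then, for every $\varepsilon>0$,*
$$\liminf_{n\to\infty}R_n(\varepsilon)\ge V(I_T+J).$$
*If $I_T+J$ is positive definite, then $\hat\delta_U$ attains the bound:*
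$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathcal P_n(\varepsilon)}n\,\mathrm E(\hat\delta_U-\delta_T)^2=V(I_T+J).$$

Thus $J_k$ is the exact first-order value of arm $k$. To express it in participants, put
$$I_k^*=\tfrac14\,\mathrm E_{q_k^0}[w(X,z_k)w(X,z_k)^\top].$$
This is the information that one participant of arm $k$ would supply as IPD if the response probability were one half.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$J_k\preceq m_k^2\,2^{1-m_k}I_k^*\preceq\tfrac94\,I_k^*.\tag{2}$$
*The factor $m_k^22^{1-m_k}$ cannot be reduced uniformly in $\theta_0$. If $\min_k m_k\to\infty$, then $J=0$.*

When all source arms are large, the bound is therefore that of the target trial alone, however many source participants there are. In particular, the variance ratio $O(K^{-1})$ cannot be achieved in the local minimax sense.

### 3.4 Other links

**Theorem 2.** *Assume (A1)–(A3) and (C1)–(C3). If $g$ is not logistic and all $m_k\ge4$, then, for every $\varepsilon>0$,*
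$$\liminf_{n\to\infty}R_n(\varepsilon)\ge V(I_T).$$

This covers the probit, complementary log-log and Cauchy links.

The contrast is greatest for a single-arm target trial with $Z=1$. In Example 1, take $K=n$ control arms with a fixed size $m\ge4$ and the same reference density. For the logistic link, $I_T+J$ is positive definite, and the mean squared error is of order $1/n$. For any other link, $v=(1,-1,0,\dots,0)^\top$ satisfies $I_Tv=0$ and $\gamma^\top v\ne0$. Hence $R_n(\varepsilon)\to\infty$.

### 3.5 Extension to randomized source trials

Randomization gives the two arms of a source trial the same covariate distribution. For large trials, this knowledge does not change the bound, apart from two exceptional cases.

**Theorem 3.** *In the setting of Theorem 1, let some arms form disjoint treatment–control pairs with equal reference densities. Restrict $\mathcal P_n(\varepsilon)$ so that paired arms have equal densities. Suppose that $\eta_1\not\equiv\eta_0$, that $\eta_1\not\equiv-\eta_0$, and that the size of the smallest paired arm tends to infinity. Then both conclusions of Theorem 1 remain valid.*

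For $w=(1,z,x^\top)^\top$, the two conditions on $\eta_1$ say only that the treatment coefficient is nonzero.

## 4 Numerical illustration

Suppose that the odds of response are $2^x$. The covariate triples $(-3,1,2)$ and $(-2,-1,3)$ have the same mean and variance. They give the following distributions for the number of responders.

| Covariates | $D=0$ | $D=1$ | $D=2$ | $D=3$ |
|---|---|---|---|---|
| $(-3,1,2)$ | 8/135 | 49/135 | 70/135 | 8/135 |
| $(-2,-1,3)$ | 8/135 | 70/135 | 49/135 | 8/135 |

The unreported skewness changes the expected response rate. It cannot change the ratio of the two unanimous probabilities.

The next table evaluates the factor in (2).

| Arm size $m$ | 3 | 4 | 5 | 7 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|---|
| $m^22^{1-m}$ | 2.25 | 2 | 1.56 | 0.77 | 0.20 | $7.6\times10^{-4}$ | $4.4\times10^{-12}$ |

The simulation of Hanada and Kojima (2025) has up to 60 source arms. In its smallest setting each arm has at least 10 participants, and the factors sum to less than 12. In its largest setting each arm has at least 50, and the sum is less than $3\times10^{-10}$. These figures apply their sample sizes to a binary outcome. Their own simulation uses a linear model.

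## 5 Discussion

In a linear model, the expected outcome mean of an arm is determined by its covariate means, so the shape of the covariate distribution can be ignored. The results above show how little of this property survives in binary regression. With the logistic link, one conditional probability is free of the shape, and it concerns an exponentially rare event. With the other links considered here, arms of size four or more have no such feature. Larger first-order gains must therefore come from additional information, such as a parametric covariate distribution or density ratio.

The bounds are local and asymptotic in the size of the target trial. AD can still exclude distant parameter values. When the link is nearly linear over the range of the covariates, the bias of a moment reconstruction may also be small compared with the sampling error of a small trial.

We have not treated discrete covariates, nonlogistic links with arms of size three, or the exact information in small randomized trials whose two arms are both borrowed.

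## Appendix

### A.1 Proofs

Throughout, $C$ denotes a constant that does not depend on $n$ or on the arm. We repeatedly use the fact that $g$ is not a rational function, because it has different finite limits at $\pm\infty$.

**Proof of Proposition 1.**

*Step 1: reduction to a sphere.* Write the covariates of the arm as an $m\times p$ matrix $x$, and let $u(x)\in\mathbb R^m$ be the vector of linear predictors. By (C1), $u$ is an affine map of $\mathbb R^{m\times p}$ onto $\mathbb R^m$. For $c=(c_0,\dots,c_m)$, put
$$F_c(y)=\sum_{B\subset\{1,\dots,m\}}c_{|B|}\prod_{i\in B}y_i\prod_{i\notin B}(1-y_i),\qquad G_c(u)=F_c(g(u_1),\dots,g(u_m)).$$
Let $\psi\in\mathcal N$ and $c(x)=(\psi(j,M(x)))_{j=0}^m$. Then $G_{c(x)}(u(x))=0$ for almost every $x\in\mathcal X^m$.

Let $\mathcal O$ be the group of rotations of $\mathbb R^m$ that fix $\mathbf 1=(1,\dots,1)^\top$. For $O\in\mathcal O$, the map $x\mapsto Ox$ preserves Lebesgue measure and $M$, and $u(Ox)=Ou(x)$. By Fubini's theorem, almost every interior $x$ satisfies $G_{c(x)}(Ou(x))=0$ for almost all $O$ near the identity. This function of $O$ is analytic, and $\mathcal O$ is connected, so it vanishes on all of $\mathcal O$.

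Hence, for almost every $x$, the vector $u=u(x)$ has distinct entries and
$$G_{c(x)}=0\quad\text{on the sphere}\quad\Big\{u':\ \sum_iu_i'=\sum_iu_i,\ \ |u'|=|u|\Big\}.\tag{3}$$

*Step 2: proof of (a).* Write $u'=\bar u\mathbf 1+a$, where $\bar u$ is the mean of $u$, $a\perp\mathbf 1$ and $|a|=\varrho>0$. Let $k_B$ be the projection of the indicator vector of $B$ onto $\mathbf 1^\perp$. Dividing (3) by $\prod_i\{1-g(u_i')\}$ gives
$$\sum_Bc_{|B|}\,e^{|B|\bar u}\,e^{\langle k_B,a\rangle}=0.$$
The vectors $k_B$ are distinct, except that the empty set and the full set both give zero.

Exponentials with distinct vectors $k$ are linearly independent on this sphere. To see this, choose a plane in $\mathbf 1^\perp$ on which these vectors have distinct projections, and identify it with $\mathbb C$. At $a=\varrho\zeta$ with $|\zeta|=1$, the exponentials are $\exp\{\varrho(\bar k\zeta+k/\zeta)/2\}$. A linear relation among them extends to all $\zeta\ne0$. Along a generic ray to infinity they have different exponential growth rates, so all coefficients vanish.

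Thus $c_j=0$ for $0<j<m$, and $c_0+c_me^{m\bar u}=0$. This says that $\psi=h(M)U$. The converse was shown in Section 3.1.

On the event of unanimity, the IPD score equals $WD/m$ minus a function of the covariates. Since $U$ has conditional mean zero, the score minus $WU$ is orthogonal to every $h(M)U\in\mathcal N$. This proves (a).

*Step 3: a second-order condition.* For (b), suppose that $m\ge4$ and $\psi\ne0$. We show that $g$ is logistic. There is a set $E$ of positive measure on which (3) holds, $u(x)$ has distinct entries, and $c(x)\neq0$. Fix $x\in E$, drop the subscript $c$, and put $y_i=g(u_i)$.

By (3), the gradient of $G$ at $u$ is normal to the sphere. Thus $\partial_iG(u)=\ell(u_i)$ for some affine function $\ell(s)=\lambda+\mu s$. Since $F$ is symmetric and affine in each variable, it satisfies the polynomial identity
$$\partial_iF-\partial_jF=(y_j-y_i)\,\partial_i\partial_jF\qquad(i\ne j).\tag{4}$$
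If $\ell=0$, then $F$ and its first derivatives vanish at $y$. Differentiating (4) in the remaining variables shows by induction that all derivatives vanish there. This gives $F\equiv0$ and $c=0$, a contradiction. Hence $\ell\ne0$.

For any affine $\ell$, define
$$\kappa_\ell(s,t)=\frac{\ell(s)g'(t)-\ell(t)g'(s)}{g(t)-g(s)}.\tag{5}$$
Because $g'>0$, this extends to a symmetric analytic function on $\mathbb R^2$, with $\kappa_\ell(s,s)=\ell(s)g''(s)/g'(s)-\mu$. The chain rule and (4) give
$$\partial_i\partial_jG(u)=\kappa_\ell(u_i,u_j)+\mu\,\mathbb 1(i=j).$$

Take a curve in the sphere through $u$, with velocity $a$ and acceleration $b$. Then $\sum_i b_i=0$ and $\sum_i u_ib_i=-|a|^2$. Differentiating $G=0$ twice along the curve, we obtain
$$\sum_{i,j}a_ia_j\,\kappa_\ell(u_i,u_j)=0\quad\text{whenever}\quad\sum_ia_i=\sum_iu_ia_i=0.\tag{6}$$

*Step 4: one function $\ell$ works everywhere.* Let $\Delta_\ell(s_1,s_2,s_3)$ be the result of taking the second divided difference of $\kappa_\ell$ at $s_1,s_2,s_3$ in each of its two variables. It is symmetric and analytic on $\mathbb R^3$. It is also linear in $\ell$, so $\Delta_\ell=(\lambda,\mu)\cdot\Delta$ for an $\mathbb R^2$-valued analytic function $\Delta$.

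The weights of a second divided difference satisfy the constraints in (6). For $x\in E$, the vectors $\Delta(u_1,u_2,u_3)$ and $\Delta(u_1,u_2,u_4)$ are therefore orthogonal to the same nonzero vector. Their determinant is analytic in $x$ and vanishes on $E$, so it vanishes for all $(u_1,\dots,u_4)\in\mathbb R^4$.

If $\Delta\not\equiv0$, we can pass between two generic triples by changing one entry at a time without meeting a zero of $\Delta$. By continuity, all values of $\Delta$ lie on one line through the origin. The same is trivially true if $\Delta\equiv0$. Thus some fixed $\ell\ne0$ has $\Delta_\ell\equiv0$. We use this $\ell$ from now on.

On four distinct nodes $0,1,s,t$, the weights allowed in (6) form a plane. The quadratic form in (6) vanishes on the four distinct lines given by the triples of nodes, so it vanishes on the plane. Its bilinear form vanishes as well. Writing $L$ for linear interpolation at 0 and 1, we conclude that $(1-L_s)(1-L_t)\kappa_\ell=0$. By symmetry, there are analytic functions $\phi_1,\phi_2$ with
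$$\kappa_\ell(s,t)=\phi_1(s)+t\phi_2(s)+\phi_1(t)+s\phi_2(t).\tag{7}$$

*Step 5: a differential equation for $g$.* Multiply (7) by $g(t)-g(s)$ and apply $\partial_s^2\partial_t^2$. By (5), the left side becomes zero. With $f_1(t)=g''(t)$ and $f_2(t)=\{tg(t)\}''$, the result says that
$$\phi_1''(s)f_1(t)+\phi_2''(s)f_2(t)\quad\text{is symmetric in }(s,t).$$
The functions $f_1,f_2$ are linearly independent because $g$ is not rational. Hence $\phi_i''=\sum_jb_{ij}f_j$ for a symmetric matrix $(b_{ij})$. Integrating twice and substituting in (7) gives
$$\kappa_\ell(s,t)=\{g(s)+g(t)\}B_2(s,t)+B_1(s,t).$$
Here $B_2=b_{11}+b_{12}(s+t)+b_{22}st$, and $B_1$ is also symmetric and affine in each variable.

By (5), the function
$$B_0(s,t)=\ell(s)g'(t)-B_2(s,t)g(t)^2-B_1(s,t)g(t)$$
is symmetric. It is affine in $s$, and hence also in $t$. Choose an affine function $\tilde\ell$ that is linearly independent of $\ell$. Expand $B_0,B_1,B_2$ in the basis
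$$\ell(s)\ell(t),\qquad \ell(s)\tilde\ell(t)+\tilde\ell(s)\ell(t),\qquad\tilde\ell(s)\tilde\ell(t).$$
Comparing the coefficients of $\ell(s)$ and $\tilde\ell(s)$ gives polynomials $Q_1,Q_2,Q_3$ of degree at most two such that, with $y=g(t)$,
$$g'(t)=\ell(t)Q_1(y)+\tilde\ell(t)Q_2(y),\qquad 0=\ell(t)Q_2(y)+\tilde\ell(t)Q_3(y).\tag{8}$$

Suppose that $(Q_2,Q_3)\ne(0,0)$. The second equation then expresses $t=g^{-1}(y)$ as a ratio of polynomials of degree at most two. This ratio tends to $-\infty$ as $y\downarrow0$ and to $+\infty$ as $y\uparrow1$. Therefore $t=a_2-a_0/y+a_1/(1-y)$ with $a_0,a_1>0$, and
$$g'(t)=\frac{y^2(1-y)^2}{a_0(1-y)^2+a_1y^2}.$$
This rational function of $y$ has nonreal poles. The first equation in (8) allows finite poles only at 0 and 1, which is a contradiction.

Hence $g'(t)=\ell(t)Q_1(g(t))$. Since $g'>0$, the function $\ell$ has no real zero and is constant. Since $g$ tends to 0 and 1 at the two ends of the line, $Q_1(0)=Q_1(1)=0$. Thus $g'=bg(1-g)$ with $b>0$, and $g$ is logistic. ∎

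For the lower bounds, fix a vector $v$ and put $\theta_t=\theta_0+tv$. When $g$ is not logistic, define $J_k=0$. The next two lemmas perturb the source densities so as to hide $t$.

**Lemma 1 (Arms of fixed size).** *Consider an arm covered by Proposition 1, with reference density $q$ and matrix $J_k$. Let $\varepsilon\in(0,1)$ and $\xi>0$. There are $t_0>0$ and priors $\Pi_t$, $|t|\le t_0$, on a finite set of densities $\tilde q$ with $|\tilde q/q-1|\le\varepsilon$, for which the following holds. Under $\theta_t$ and $\tilde q\sim\Pi_t$, the Fisher information about $t$ in $A$ is at most $v^\top J_kv+\xi$.*

*Proof.* Consider the products $f^{\otimes m}=\prod_if(X_i)$ with $\int fq=1$ and $|f-1|\le\varepsilon$. Their span is dense among the symmetric functions in $L^2(q^{\otimes m})$. Indeed, let a symmetric function $H$ be orthogonal to all of them. By homogeneity, the polynomial $f\mapsto\langle H,f^{\otimes m}\rangle$ vanishes near 1 in $L^\infty$, and hence everywhere. By polarization, $H$ is orthogonal to all products $\prod_i f_i(X_i)$ of bounded functions, so $H=0$.

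On symmetric functions, the operator $h\mapsto\mathrm E[h\mid A]$ has adjoint $\psi\mapsto\mathrm E[\psi\mid X_1,\dots,X_m]$. Its range is therefore dense in $\mathcal N^\perp$. Let $\sigma$ be the IPD score in direction $v$. By Proposition 1, its projection onto $\mathcal N$ has squared norm $v^\top J_kv$. Hence some $h$ in the above span satisfies
$$\mathrm E\big(\mathrm E[\sigma+h\mid A]\big)^2<v^\top J_kv+\xi.\tag{9}$$
Centering $h$ cannot increase the left side. We may thus write $h$ as a finite sum $\sum_\nu a_\nu(f_\nu^{\otimes m}-1)$.

Let $\Pi_t$ put mass $\alpha+ta_\nu$ on $f_\nu q$ and the remaining mass on $q$. This is a probability distribution if $\alpha>0$ is small and $|t|$ is small relative to $\alpha$. The likelihood ratio of the IPD against the reference law is
$$L_t=\Big\{1+\sum_\nu(\alpha+ta_\nu)(f_\nu^{\otimes m}-1)\Big\}\prod_i\frac{P_{\theta_t}(Y_i\mid X_i)}{P_{\theta_0}(Y_i\mid X_i)}.$$
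As $(\alpha,t)\to0$, we have $L_t\to1$ and $\partial_tL_t\to\sigma+h$ uniformly. The information in $A$ is
$$\mathrm E\big\{\mathrm E[\partial_tL_t\mid A]^2/\,\mathrm E[L_t\mid A]\big\},$$
which therefore tends to the left side of (9). Choose $\alpha$ small and then $t_0$ small. ∎

The second lemma combines moment matching with the splitting of a smooth component from a convolution. The latter device is familiar from limit theorems in total variation (see Bally and Caramellino, 2016).

**Lemma 2 (Large arms).** *Assume (A2), (A3), (C1) and (C2), and let $s>0$. There are $C,t_0>0$ with the following property. For every $q\in\mathcal Q$ and treatment $z$, there are densities $q_t$, $|t|\le t_0$, with $|q_t/q-1|\le C|t|$. Under $(\theta_t,q_t)$, the Fisher information about $t$ in the AD of an arm of any size $m$ is at most $Cm^{-s}$. If $g$ is logistic and $\eta_1\not\equiv\pm\eta_0$, the same $q_t$ can serve both treatments.*

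*Proof.* Fix an integer $j$ with $(j+1)/2\ge s+2$. Let the vector $\Psi_t(x)$ list all monomials in $x$ of degree at most $2j$, together with their products with $g\{\theta_t^\top w(x,z)\}$. The entries of $\Psi_0$ are linearly independent on $\mathcal X$. Otherwise, analytic continuation and restriction to a generic line would make $g$ rational, by (C1). Put
$$q_t=q+\Psi_0^\top\Big(\int_{\mathcal X}\Psi_t\Psi_0^\top\Big)^{-1}\int_{\mathcal X}(\Psi_0-\Psi_t)\,q .$$
Then $\int\Psi_tq_t=\int\Psi_0q$. For small $t_0$, uniformly over $\mathcal Q$, the function $q_t$ is a density, $|q_t/q-1|\le C|t|$, and the score for $t$ of one participant is bounded. The score $\Lambda$ of $A$ is the conditional expectation of the sum of the individual scores, so $|\Lambda|\le Cm$.

Let $\Phi(x)$ list the monomials of degrees one and two, and let $\nu_t$ be the law of $(Y,\Phi(X))$. The AD are equivalent to a sum of $m$ independent draws from $\nu_t$. Thus
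$$\mathrm E|\Lambda|=m\,\big\|\dot\nu_t*\nu_t^{*(m-1)}\big\|,\tag{10}$$
where $\|\cdot\|$ is the total variation norm. By construction, the restrictions of $\dot\nu_t$ to $Y=0$ and to $Y=1$ have vanishing moments up to order $j$. Their supports and norms are uniformly bounded.

The map $(x_1,\dots,x_{p+1})\mapsto\sum_i\Phi(x_i)$ is a submersion at affinely independent points, because a quadratic polynomial whose gradient vanishes at these points is constant. Also, the joint density of $(X,Y)$ at $Y=0$ is bounded below. Hence $\nu_t^{*(p+1)}\ge c_0\rho$, where $\rho$ is a smooth compactly supported probability density on the slice with zero responders. We may take $\rho$ to be the square of a smooth function, so that its Fisher information for location is finite. Both $\rho$ and $c_0\in(0,1)$ can be chosen independently of $t$ and $q$.

The location score of $\rho^{*N}$ is the conditional expectation of the average of $N$ independent scores. Hence $\|\partial_i\rho^{*N}\|_1\le CN^{-1/2}$. Distributing $j+1$ derivatives over $j+1$ blocks of factors bounds every derivative of order $j+1$ by $CN^{-(j+1)/2}$ in $L^1$, for $N>j$. Taylor's formula and the vanishing moments now give
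$$\|\dot\nu_t*\rho^{*N}\|\le C(1+N)^{-(j+1)/2}.$$
For $0\le N\le j$ this bound is trivial.

Finally, $\nu_t^{*(m-1)}$ is a mixture of convolutions of $\rho^{*N}$ with probability measures, where $N$ is binomial with parameters $\lfloor(m-1)/(p+1)\rfloor$ and $c_0$. The probability that $N$ is below half its mean is exponentially small in $m$. So (10) is at most $Cm^{1-(j+1)/2}$, and
$$\mathrm E\Lambda^2\le Cm\,\mathrm E|\Lambda|\le Cm^{-s}.$$

For the last assertion, include the products for both treatments in $\Psi_t$. We need only show that $1,g(\eta_0),g(\eta_1)$ are linearly independent over the polynomials. Restrict a nontrivial relation to a generic line and complexify that line. The poles of $g(\eta_z)$ form the two-sided arithmetic progression $\{\eta_z\in i\pi(2\mathbb Z+1)\}$. The two progressions differ because $\eta_1\not\equiv\pm\eta_0$, so one has infinitely many points outside the other. The corresponding polynomial coefficient vanishes at these points and is zero. The remaining relation is trivial because $g$ is not rational. ∎

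**Proof of the lower bounds in Theorems 1 and 2.** We may assume $\varepsilon<1$. For Theorem 2, put $J=0$. Fix $v$ and $\xi>0$. Along $\theta_t$, let
$$dP_T^t=\{1+t(\tau_{\theta_0}-\mathrm E_T\tau_{\theta_0})\}\,dP_T^0,$$
with the expectation taken under $P_T^0$. Let $\delta(t)$ be the resulting estimand, and put
$$a=\delta'(0)=V_0+\gamma^\top v,\qquad b=V_0+v^\top(I_T+J)v.$$
For small $|t|$, the target trial has information at most $n(V_0+v^\top I_Tv+\xi)$.

For arms with $m_k>m^*$, use Lemma 2 with $s=r+1$. Their total information is at most $(C/m^*)\sum_km_k^{-r}$. By (C3), we can fix $m^*$ so that this is at most $n\xi$.

The number of remaining arms is at most $(m^*)^r\sum_km_k^{-r}=O(n)$. Let $\xi'>0$. By (C2), we can replace their reference densities by members of a finite subset of $\mathcal Q$, with relative error at most $\varepsilon/3$, so that each $v^\top J_kv$ changes by at most $\xi'$. Apply Lemma 1 with $\varepsilon/3$ and $\xi'$ to the finitely many combinations of density, size and treatment. Draw the densities independently across arms. For small $\xi'$, these arms have total information at most $\sum_kv^\top J_kv+n\xi$.

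Thus there is a $t_0>0$, independent of $n$, such that for $|t|\le t_0$ all parameter values used lie in $\mathcal P_n(\varepsilon)$ and the total information satisfies
$$I_n(t)\le n\{b+3\xi+o(1)\}$$
uniformly in $t$.

Let $\lambda$ be a smooth density on $[-t_0,t_0]$ that vanishes at the endpoints and has finite Fisher information $I_\lambda$. For each $n$, the likelihood ratios are bounded away from zero and have bounded continuous derivatives in $t$. The van Trees inequality (Gill and Levit, 1995) therefore gives, for every estimator,
$$\int\mathrm E_t\{\hat\delta-\delta(t)\}^2\lambda(t)\,dt\ \ge\ \frac{(\int\delta'\lambda)^2}{\int I_n\lambda+I_\lambda}.$$
The left side is an average of risks over $\mathcal P_n(\varepsilon)$. Letting $n\to\infty$ and then $t_0\downarrow0$, we obtain
$$\liminf_nR_n(\varepsilon)\ge\frac{a^2}{b+3\xi}\ge2a-b-3\xi.$$
Since $2a-b=V_0+2\gamma^\top v-v^\top(I_T+J)v$, it remains to let $\xi\downarrow0$ and take the supremum over $v$. ∎

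**Proof of attainment in Theorem 1.** Put $I=I_T+J$. It suffices to show that $n\,\mathrm E(\hat\delta_U-\delta_T)^2\to V(I)$ along every sequence of parameter values in $\mathcal P_n(\varepsilon_n)$ with $\varepsilon_n\to0$. Write $\theta^{(n)}$ for the true coefficient.

We have $|W_k|\le Cm_k$. Arm $k$ is unanimous with probability at most $2\omega^{m_k}$, for a fixed $\omega<1$. By (C3), for every fixed $s\ge0$,
$$\sum_k\mathrm E\big[\mathbb 1(D_k\in\{0,m_k\})\,|W_k|^s\big]=O(n).\tag{11}$$
After division by $n$, the contribution of the arms with $m_k>m^*$ tends to zero uniformly as $m^*\to\infty$.

Let $S_n$ be the gradient at $\theta^{(n)}$ of the concave log-likelihood in step 3, and let $H_n(\theta)$ be its negative Hessian. Then $S_n$ is a sum of independent centered terms, and
$$\mathrm{Var}\,S_n=\mathrm EH_n(\theta^{(n)})=n\{I+o(1)\}.$$
The last equality uses continuity for arms of bounded size and the tail bound for the others.

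The matrix $H_n$ is Lipschitz in $\theta$, with constant
$$C\Big\{n+\sum_k\mathbb 1(D_k\in\{0,m_k\})|W_k|^3\Big\}.$$
By (11), this constant has mean $O(n)$. By (11) and independence, this constant, $S_n$ and $H_n(\theta^{(n)})$ all have centered fourth moments $O(n^2)$.

Markov's inequality now gives constants $c_1,c_2>0$ such that, outside an event of probability $O(n^{-2})$, two bounds hold. The smallest eigenvalue of $H_n(\theta)$ is at least $c_1n$ for $|\theta-\theta^{(n)}|\le c_2$, and $|S_n|<c_1c_2n/2$. The maximizer is then unique and lies in this ball, with $|\hat\theta-\theta^{(n)}|\le|S_n|/(c_1n)$. Taylor expansion yields
$$\sqrt n(\hat\delta_U-\delta_T)=\frac1{\sqrt n}\sum_{i=1}^n\{\tau_{\theta^{(n)}}(X_i)-\delta_T\}+\frac{\gamma^\top I^{-1}S_n}{\sqrt n}+o_p(1).$$
The two leading terms are uncorrelated, because $S_n$ has mean zero given the target covariates. By Lyapunov's theorem, the limit law is $N(0,V(I))$.

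The bound on $\hat\theta$, together with $|\hat\delta_U-\delta_T|\le2$ on the exceptional event, shows that $\sqrt n(\hat\delta_U-\delta_T)$ has bounded fourth moments. Its second moment therefore converges to $V(I)$. ∎

**Proof of Corollary 1.** Since $P_{k0}P_{k1}\le4^{-m_k}$,
$$\frac{P_{k0}P_{k1}}{P_{k0}+P_{k1}}\le\frac12\sqrt{P_{k0}P_{k1}}\le2^{-m_k-1}.$$
Jensen's inequality gives $\mathrm E[W_kW_k^\top]\preceq4m_k^2I_k^*$. With (1), this proves (2), because $m^22^{1-m}$ is largest among integers at $m=3$. As $\theta_0\to0$, the intercept entry of $J_k$ tends to $m_k^22^{-m_k-1}$, which proves sharpness. Finally,
$$\sum_km_k^22^{-m_k}\le\max_k\big(m_k^{r+2}2^{-m_k}\big)\sum_km_k^{-r},$$
and the right side is $o(n)$ when $\min_km_k\to\infty$. ∎

**Proof of Theorem 3.** In the proof of the lower bound, every paired arm eventually has size greater than $m^*$. By the last assertion of Lemma 2, both arms of a pair can be given the same $q_t$. The construction then lies in the restricted model, and the lower bound is unchanged. The upper bound passes to any smaller model. ∎
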